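# A SHARP JUMP INEQUALITY FOR BAILLON'S NONLINEAR ERGODIC THEOREM AND FOR WEAKLY CONVERGENT RELAXED EXTRAGRADIENT ITERATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $W$ be a nonexpansive self-mapping of a closed convex subset of a real Hilbert space, with a fixed point at distance $R$ from the starting point. We prove that, in every direction, the Cesàro means of the orbit make at most $28R^2/\varepsilon^2$ jumps of size $\varepsilon$. The same bound holds for the weighted means of every Mann iteration. This includes the unanchored relaxed extragradient iteration for a general system of variational inequalities, an equilibrium problem and a fixed point problem with a common solution. If $W$ is a finite composition of proximal mappings and convex gradient steps of admissible size, its iterates obey a bound of the same order without averaging. The order $\varepsilon^{-2}$ is optimal: the directional $p$-variation is finite for $p>2$ and can be infinite for $p=2$. For bounded domains in a uniformly convex and uniformly smooth Banach space, we bound the number of jumps of the Cesàro means in terms of the space, the diameter and $\varepsilon$ alone. We give applications to cyclic projections, to the means of Korpelevich's method and to FISTA.

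MSC(2020): Primary: 47H25, 47H09; Secondary: 47J25, 90C25.

Keywords: Nonlinear ergodic theorem, jump inequality, weak convergence, general system of variational inequalities, relaxed extragradient.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A mapping is *nonexpansive* if it is 1-Lipschitz, and $F(S)$ is the fixed point set of $S$. For $f:C\times C\to\mathbb R$, we write $EP(f)$ for the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

For inverse-strongly monotone $A$ and $B$, Ceng, Wang and Yao [11] studied the system

$$
\begin{cases}\langle\lambda Ay^*+x^*-y^*,\,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,\,x-y^*\rangle\ge0,&\forall x\in C,\end{cases}\tag{1.1}
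$$

for $(x^*,y^*)\in C\times C$. The first components of its solutions form the fixed point set $\Omega$ of $G=P_C(I-\lambda A)P_C(I-\mu B)$. Kumam [22] combined $G$ with a nonexpansive mapping $S$ and the resolvents $T_r$ of $f$. Under suitable control conditions, he proved that

$$
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSGT_{r_n}x_n\tag{1.2}
$$

converges in norm to a point of $F(S)\cap\Omega\cap EP(f)$, provided that this set is nonempty.

The norm convergence comes from the anchor $\alpha_nu$. Removing it and fixing $r$ leaves the Mann iteration

$$
x_{n+1}=(1-\gamma_n)x_n+\gamma_nWx_n\tag{1.3}
$$

for $W=SGT_r$. This form includes the method of Takahashi and Toyoda [27] with a constant step, and Bregman's cyclic projections [8]. Such methods converge only weakly in general [16]. For $\gamma_n\equiv1$ even weak convergence can fail, but Baillon's theorem [3] says that the Cesàro means converge weakly. Bruck [9] and Reich [26] extended that theorem to uniformly convex spaces with a Fréchet differentiable norm.

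We ask what these weak convergence theorems say about a finite stretch of the sequence. There is no uniform rate, as $Wx=(1-\delta)x$ on the real line shows. One may still hope to bound the number of times that $\langle x_n,w\rangle$, or its mean, moves by $\varepsilon$.

For *linear* contractions of Hilbert space, Jones, Ostrovskii and Rosenblatt [18] bounded the 2-variation of the ergodic means. Avigad and Rute [1] obtained jump bounds for linear contractions of uniformly convex spaces. For Baillon's theorem, Kohlenbach [19] obtained a rate of metastability, a weaker kind of information, by a higher-type recursion that quantifies weak compactness. The quantitative theory of Fejér monotone sequences in [20] assumes compactness. The length bounds for self-contracted sequences in [6, 13] depend on the dimension. We know of no earlier dimension-free jump bound for Baillon's theorem or for the other nonlinear weak convergence theorems treated below.

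Suppose that $W$ has a fixed point at distance $R$ from $x_0$, and let $w$ be a unit vector. We prove the following.

1. For arbitrary $\gamma_n\in(0,1]$, the weighted means of (1.3) make at most $28R^2/\varepsilon^2$ jumps of size $\varepsilon$ in the direction $w$ (Theorem 3.2).
2. If $\gamma_n$ stays away from 0 and 1, the iterates obey a bound of the same order for polynomially separated jumps. Polynomial separation is necessary (Theorem 3.3, Example 3.7).
3. If $W$ is a finite composition of proximal mappings and convex gradient steps of admissible size, its iterates need neither averaging nor separation (Theorem 3.4).
4. The order $\varepsilon^{-2}$ is optimal and, unlike in the linear theory, the 2-variation can be infinite (Theorem 3.6).
5. Cesàro means on bounded domains have uniformly few jumps in every uniformly convex and uniformly smooth Banach space (Theorem 3.8).

The starting point is the argument of Opial [23], adapted to means by Passty [24], which subtracts the squared distances to two fixed points. We replace the fixed points by two late terms of the sequence itself. This shows that increments over disjoint time intervals are almost orthogonal, and no compactness is needed.

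## 2. Preliminaries

**Definition 2.1.** A *system of length $N$* is a list of integers $0\le s_1\le t_1\le s_2\le\dots\le s_N\le t_N$. Let $\{a_n\}$ be a sequence in a normed space.

- Its number of $\varepsilon$-jumps, $J_\varepsilon(a_n)$, is the supremum of the lengths of systems with $\|a_{t_j}-a_{s_j}\|\ge\varepsilon$ for every $j$.
- Its $p$-variation, $V_p(a_n)$, is the supremum of $(\sum_j\|a_{t_j}-a_{s_j}\|^p)^{1/p}$ over all systems.

A sequence $\{y_n\}\subset H$ satisfies the *jump inequality with constant $M$* if, for every system and every $w\in H$,

$$
\sum_{j=1}^N|\langle y_{t_j}-y_{s_j},w\rangle|\le M\sqrt N\,\|w\|.\tag{2.1}
$$

**Lemma 2.2.** *Let $\{y_n\}$ satisfy the jump inequality with constant $M$. Let $\|w\|=1$ and $\varepsilon>0$.*

(i) *$J_\varepsilon(\langle y_n,w\rangle)\le M^2/\varepsilon^2$, and $\{y_n\}$ converges weakly.*

(ii) *$V_p(\langle y_n,w\rangle)\le M(\sum_{j\ge1}j^{-p/2})^{1/p}$ for $p>2$.*

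(iii) *(Metastability.) Given $g:\mathbb N\to\mathbb N$, put $n_0=0$ and $n_{j+1}=n_j+g(n_j)$. For some $j\le M^2/\varepsilon^2$, we have $|\langle y_s-y_t,w\rangle|<\varepsilon$ for all $s,t\in[n_j,n_j+g(n_j)]$.*

(iv) *$J_\varepsilon(Ky_n)\le\pi M^2\|K\|_{HS}^2/(2\varepsilon^2)$ for every Hilbert–Schmidt operator $K$ on $H$. In particular, $J_\varepsilon(y_n)\le\pi dM^2/(2\varepsilon^2)$ if $\dim H=d$.*

**Proof.** A system of $N$ jumps gives $N\varepsilon\le M\sqrt N$. Hence every sequence $\langle y_n,w\rangle$ is Cauchy, and (i) follows.

Applying (2.1) to the $j$ largest increments of a system shows that the $j$th largest is at most $M/\sqrt j$. This proves (ii). If (iii) failed, there would be more than $M^2/\varepsilon^2$ jumps.

For (iv), put $u_j=y_{t_j}-y_{s_j}$ and let $\xi$ be a standard Gaussian vector in the span of the $Ku_j$. Then

$$
\sqrt{2/\pi}\sum_j\|Ku_j\|=\mathbb E\sum_j|\langle u_j,K^*\xi\rangle|\le M\sqrt N\,\|K\|_{HS}.\qquad\square
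$$

We call $\{\bar z_n\}$ a *running mean* of $\{z_n\}$ if $\bar z_0=z_0$ and $\bar z_{n+1}=(1-\theta_n)\bar z_n+\theta_nz_{n+1}$ with $\theta_n\in[0,1]$. Weighted Cesàro means are examples, and so is $\{z_n\}$ itself.

**Lemma 2.3.** *A running mean of a real sequence satisfies $\sum_{n<k}|\bar z_{n+1}-\bar z_n|\le\sum_{n<k}|z_{n+1}-z_n|$ for every $k$.*

**Proof.** Since $\bar z_{n+1}$ lies between $\bar z_n$ and $z_{n+1}$,

$$
|\bar z_{n+1}-\bar z_n|+|\bar z_{n+1}-z_{n+1}|=|\bar z_n-z_{n+1}|\le|\bar z_n-z_n|+|z_{n+1}-z_n|.
$$

Sum over $n<k$. $\square$

Let $1\le L<2$. An *$L$-gradient step* is a mapping $I-\nabla g$, where $g:H\to\mathbb R$ is convex and $\nabla g$ is $L$-Lipschitz. Proximal mappings, including projections, are 1-gradient steps, with $g$ the Moreau envelope [4]. The next estimate is only a tool here. For products of linear projections, the order $1/n$ is known; see Badea and Seifert [2].

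**Lemma 2.4.** *Let $W=W_m\cdots W_1$ be a composition of $L$-gradient steps, and put $\kappa=mL/(2-L)$. Let $x^*\in F(W)$, $x_n=W^nx_0$ and $R=\|x_0-x^*\|$. Then $W$ is nonexpansive, and $n\|x_n-x_{n+1}\|\le4\kappa R$ for all $n$.*

**Proof.** Write $W_i=I-\nabla g_i$ and $c=(2-L)/L$. For $d=\nabla g_i(a)-\nabla g_i(b)$, the Baillon–Haddad inequality $\|d\|^2\le L\langle d,a-b\rangle$ (see [4]) gives

$$
\|a-b\|^2-\|W_ia-W_ib\|^2\ge(2-L)\langle d,a-b\rangle\ge c\|d\|^2.\tag{2.2}
$$

In particular, $W$ is nonexpansive.

Let $\xi_i^k=W_{i-1}\cdots W_1x_k$, and define $\xi_i^*$ in the same way from $x^*$. Put

$$
d_i^k=\nabla g_i(\xi_i^k)-\nabla g_i(\xi_i^*),\qquad |d^k|^2=\sum_i\|d_i^k\|^2,\qquad\rho_k=x_k-x_{k+1},
$$

$$
\Phi_k=\sum_i\big[g_i(\xi_i^k)-g_i(\xi_i^*)-\langle\nabla g_i(\xi_i^*),\xi_i^k-\xi_i^*\rangle\big].
$$

Since $\sum_i\nabla g_i(\xi_i^*)=0$, we have $\rho_k=\sum_id_i^k$. Convexity gives $0\le\Phi_k\le\sum_i\langle d_i^k,\xi_i^k-\xi_i^*\rangle$. Summing (2.2) therefore yields

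$$
\sum_k\Phi_k\le\kappa R^2,\qquad\sum_k|d^k|^2\le\frac{R^2}c,\qquad|d^{k-1}-d^k|^2\le\frac{\|\rho_{k-1}\|^2-\|\rho_k\|^2}c.\tag{2.3}
$$

Next, $\xi_i^{k-1}-\xi_i^k=\rho_k+\sum_{j\ge i}(d_j^{k-1}-d_j^k)$. By convexity again,

$$
\Phi_{k-1}-\Phi_k\ge\sum_i\langle d_i^k,\xi_i^{k-1}-\xi_i^k\rangle\ge\|\rho_k\|^2-m|d^k|\,|d^{k-1}-d^k|.\tag{2.4}
$$

Put $Q=\sum_{k=1}^nk\|\rho_k\|^2$ and $P=4R^2+3Q$. Summation by parts and $\|\rho_0\|\le2R$ give

$$
\sum_{k=1}^nk^2(\|\rho_{k-1}\|^2-\|\rho_k\|^2)\le\sum_{k<n}(2k+1)\|\rho_k\|^2\le P.
$$

Multiply (2.4) by $k$, sum over $1\le k\le n$, and use (2.3) and the Cauchy–Schwarz inequality. This gives $Q\le\kappa R^2+\kappa R\sqrt P$.

As $\kappa\ge1$, we get $P\le7\kappa^2R^2+3\kappa R\sqrt P$. Thus $\sqrt P\le5\kappa R$ and $Q\le6\kappa^2R^2$. Finally, $\|\rho_k\|$ is nonincreasing, so $n^2\|\rho_n\|^2\le2Q$. $\square$

For the bifunction $f$ we use the usual conditions, for all $x,y,z\in C$:

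- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.5.** (Combettes and Hirstoaga [12]) *Assume (A1)–(A4) and let $r>0$. For each $x\in H$, exactly one point $z=T_rx\in C$ satisfies $rf(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(f)$.*

The last two lemmas are needed only for Theorem 3.8. In both, $X$ is a uniformly convex Banach space.

**Lemma 2.6.** (Bruck [10]; see also [15]) *There is a continuous, increasing, concave function $\omega$ on $[0,\infty)$, with $\omega(0)=0$ and depending only on $X$, with the following property. If $U$ is a nonexpansive self-mapping of a closed convex subset of $X$ of diameter at most 1, then every convex combination of points $v_i$ of that set satisfies*

$$
\Big\|U\Big(\sum_i\lambda_iv_i\Big)-\sum_i\lambda_iUv_i\Big\|\le\omega\Big(\max_{i,j}\big(\|v_i-v_j\|-\|Uv_i-Uv_j\|\big)\Big).
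$$

**Lemma 2.7.** (Pisier [25]) *The space $X$ has Rademacher type greater than 1. Consequently, by symmetrization, there are numbers $\nu_q\to0$ such that $\mathbb E\|q^{-1}\sum_{i=1}^q(v_i-\mathbb Ev_i)\|\le\nu_q$ whenever the $v_i$ are independent copies of a random vector with finitely many values in a set of diameter at most 1.*

## 3. Main results

We begin with a quantitative replacement for Opial's lemma. The auxiliary sequences $b_n$ and $h_n$ in it are zero except in Section 4.

**Theorem 3.1.** *Let $\{\bar z_n\}$ be a running mean of $\{z_n\}\subset H$. Let $y_n=\bar z_n+h_n$, where $\sum_n\|h_{n+1}-h_n\|\le\ell$, and suppose that $\{z_0,y_0,y_1,\dots\}$ has diameter at most $D$. Let $b_n\ge0$ with $b_0=0$, and put*

$$
e_n(y)=\big(\|z_{n+1}-y\|^2+b_{n+1}-\|z_n-y\|^2-b_n\big)^+.
$$

*If $E\ge0$ and a system satisfies*

$$
\sum_{n<t_{j-1}}e_n(y_k)\le E\qquad\text{for }k\in\{s_j,t_j\},\ 2\le j\le N,\tag{3.1}
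$$

*then (2.1) holds for this system with $M^2=3D^2+4E+2\ell D$. In particular, $\{y_n\}$ satisfies the jump inequality with this constant if*

$$
\sum_{n<k}e_n(y_k)\le E\qquad\text{for every }k.\tag{3.2}
$$

**Proof.** Put $u_j=y_{t_j}-y_{s_j}$ and $d_n(y)=\|z_n-y\|^2+b_n$. Fix $j\ge2$ and let $K=t_{j-1}$. For $y\in\{y_{s_j},y_{t_j}\}$,

$$
\sum_{n<K}|d_{n+1}(y)-d_n(y)|=d_0(y)-d_K(y)+2\sum_{n<K}e_n(y)\le D^2+2E.
$$

The difference $d_n(y_{s_j})-d_n(y_{t_j})$ equals $2\langle z_n,u_j\rangle$ plus a term independent of $n$. Hence

$$
\sum_{n<K}|\langle z_{n+1}-z_n,u_j\rangle|\le D^2+2E.
$$

By Lemma 2.3, the same bound holds for $\bar z_n$. It therefore holds for $y_n$ after adding $\ell D$ to the right side.

The intervals $[s_i,t_i]$ with $i<j$ lie in $[0,K]$ and do not overlap. Thus

$$
\sum_{i<j}|\langle u_i,u_j\rangle|\le D^2+2E+\ell D.
$$

For any signs $\sigma_j=\pm1$, it follows that

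$$
\Big\|\sum_j\sigma_ju_j\Big\|^2\le\sum_j\Big(\|u_j\|^2+2\sum_{i<j}|\langle u_i,u_j\rangle|\Big)\le NM^2.
$$

Choosing $\sigma_j$ to be the sign of $\langle u_j,w\rangle$ gives (2.1). Finally, (3.2) implies (3.1) for every system. $\square$

The case $\gamma_n\equiv1$ of the next theorem is the jump inequality for Baillon's ergodic means.

**Theorem 3.2.** *Let $W:C\to C$ be nonexpansive, $x^*\in F(W)$, $x_0\in C$ and $R=\|x_0-x^*\|$. Let $\{x_n\}$ be given by (1.3) with arbitrary $\gamma_n\in(0,1]$, and put*

$$
\Gamma_k=\sum_{i=0}^k\gamma_i,\qquad y_k=\frac1{\Gamma_k}\sum_{i=0}^k\gamma_ix_i.
$$

*Then $\{y_k\}$ satisfies the jump inequality with $M^2=28R^2$. If $\Gamma_k\to\infty$, its weak limit belongs to $F(W)$.*

**Proof.** All the points $x_n$, $Wx_n$ and $y_n$ lie within distance $R$ of $x^*$. By convexity of the squared norm, every $q\in H$ satisfies

$$
\|x_{i+1}-q\|^2-\|x_i-q\|^2\le\gamma_i\big(\|Wx_i-q\|^2-\|x_i-q\|^2\big).\tag{3.3}
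$$

Let $v\in C$. The function $y\mapsto\|Wv-y\|^2-\|v-y\|^2$ is affine. Using nonexpansiveness and then (3.3) with $q=Wv$, we obtain

$$
\begin{aligned}
\Gamma_k\big(\|Wv-y_k\|^2-\|v-y_k\|^2\big)&=\sum_{i=0}^k\gamma_i\big(\|Wv-x_i\|^2-\|v-x_i\|^2\big)\\
&\le\sum_{i=0}^k\gamma_i\big(\|Wv-x_i\|^2-\|Wv-Wx_i\|^2\big)\\
&\le\|Wv-x_0\|^2.
\end{aligned}\tag{3.4}
$$

Take $z_n=x_n$ in Theorem 3.1. By (3.3) with $q=y_k$ and (3.4) with $v=x_n$, we have $e_n(y_k)\le4R^2\gamma_n/\Gamma_k$. So (3.2) holds with $E=4R^2$. Since $D=2R$ is admissible, $M^2=28R^2$.

If $\Gamma_k\to\infty$, then (3.4) shows that the weak limit $y$ satisfies $\|Wv-y\|\le\|v-y\|$ for all $v\in C$. Taking $v=y$ gives $Wy=y$. $\square$

We now turn to the iterates. For $y\in C$, (1.3) gives $\|x_{n+1}-y\|\le\|x_n-y\|+\|y-Wy\|$. Hence, with $z_n=x_n$,

$$
e_n(x_k)\le4R\,\|x_k-Wx_k\|.\tag{3.5}
$$

**Theorem 3.3.** *In the setting of Theorem 3.2, assume that $\gamma_n(1-\gamma_n)\ge c>0$ for all $n$. Then $\{x_n\}$ satisfies (2.1), with $M^2=22R^2/\sqrt c$, for every system such that $s_{j+1}\ge t_j^2$ for all $j<N$.*

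**Proof.** The residual $\|x_n-Wx_n\|$ is nonincreasing, because

$$
\|x_{n+1}-Wx_{n+1}\|\le\|x_{n+1}-Wx_n\|+\|x_n-x_{n+1}\|=\|x_n-Wx_n\|.
$$

Moreover,

$$
\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-c\|x_n-Wx_n\|^2.
$$

Thus $\|x_k-Wx_k\|\le R/\sqrt{c(k+1)}$.

Apply Theorem 3.1 with $y_n=z_n=x_n$. For $k\ge s_j\ge t_{j-1}^2$, (3.5) gives (3.1) with $E=4R^2/\sqrt c$. Since $c\le1/4$, we have $12R^2+4E\le22R^2/\sqrt c$. $\square$

In particular, $\{x_n\}$ converges weakly, and Lemma 2.2(iii) holds for it with the recursion $n_{j+1}=(n_j+g(n_j))^2$.

**Theorem 3.4.** *Let $W$ be a composition of $m$ $L$-gradient steps, where $1\le L<2$. Let $x^*\in F(W)$ and $R=\|x_0-x^*\|$. Then $x_n=W^nx_0$ satisfies the jump inequality with*

$$
M^2=\frac{76\,mL}{2-L}\,R^2.
$$

**Proof.** By (3.5) and Lemma 2.4, (3.2) holds for $y_n=z_n=x_n$ with $E=16\kappa R^2$. Also, $12R^2+64\kappa R^2\le76\kappa R^2$. $\square$

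For the general system, these theorems give the following.

**Corollary 3.5.** *Let $f$ satisfy (A1)–(A4), let $S:C\to C$ be nonexpansive, and let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone. Let $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$ and $r>0$. Suppose that $x^*\in\mathcal F:=F(S)\cap\Omega\cap EP(f)$. For $x_0\in C$ and $\gamma_n\in(0,1]$, put $R=\|x_0-x^*\|$ and*

$$
\begin{cases}u_n=T_rx_n,\\ v_n=P_C(u_n-\mu Bu_n),\\ x_{n+1}=(1-\gamma_n)x_n+\gamma_nSP_C(v_n-\lambda Av_n).\end{cases}\tag{3.6}
$$

(i) *The means of Theorem 3.2 satisfy the jump inequality with $M^2=28R^2$. Their weak limit lies in $\mathcal F$ if $\sum\gamma_n=\infty$.*

(ii) *If $\gamma_n(1-\gamma_n)\ge c>0$, the conclusion of Theorem 3.3 holds, and the weak limit of $\{x_n\}$ lies in $\mathcal F$.*

(iii) *Suppose that $A$ and $B$ are restrictions of gradients of convex functions on $H$, and that these gradients are $1/\alpha$- and $1/\beta$-Lipschitz. Suppose also that $f(x,y)=h(y)-h(x)$, that $S$ is the restriction of a proximal mapping, and that $\gamma_n\equiv1$. Put $L=\max\{1,\lambda/\alpha,\mu/\beta\}$. Then $\{x_n\}$ satisfies the jump inequality with $M^2=456LR^2/(2-L)$, and its weak limit lies in $\mathcal F$.*

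**Proof.** Each of the mappings $U=T_r$, $P_C$, $I-\lambda A$, $I-\mu B$ satisfies, for some $c'>0$,

$$
\|Ua-Ub\|^2\le\|a-b\|^2-c'\|(a-Ua)-(b-Ub)\|^2.
$$

So $W=SGT_r$ is nonexpansive. If $Wx=x$, no factor decreases the distance between the successive images of $x$ and $x^*$. This forces $T_rx=x$, then $Gx=x$, and then $Sx=x$. Hence $F(W)=\mathcal F$.

Now apply Theorems 3.2–3.4. In (iii), $T_r$ is a proximal mapping, so $W$ is a composition of six $L$-gradient steps. In (ii) and (iii), the iterates have the same weak limit as their means. $\square$

We next show that the bound $M/\sqrt j$ for the $j$th largest increment has the right order for all $j$ at once. The examples are instances of (3.6) with $C=H$, $f=0$, $B=0$, $S=I$, $A=\nabla g$ and $\lambda=\gamma_n=1$. The realization of self-contracted curves by convex gradient flows is studied in [14]; we use a direct discrete construction.

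**Theorem 3.6.** *In the following statements, $g$ is convex with a 1-Lipschitz gradient, $x_0$ is within distance 1 of a minimizer of $g$, and $x_n=(I-\nabla g)^nx_0$. Each conclusion holds both for $y_n=x_n$ and for $y_n=\frac1{n+1}\sum_{i\le n}x_i$.*

(i) *For every $N$, there are such $g$ and $x_0$ on a Euclidean space, a unit vector $w$, and times $n_1<\dots<n_{N+1}$ with*

$$
|\langle y_{n_{j+1}}-y_{n_j},w\rangle|\ge\frac1{10\sqrt j},\qquad1\le j\le N.
$$

(ii) *There are such $g$ and $x_0$ on a separable Hilbert space, and a vector $w$, with $V_2(\langle y_n,w\rangle)=\infty$.*

**Proof.** *Step 1: a curve.* For $a\ge\pi$, define $\psi_a\in L^2(0,\infty)$ by $\psi_a(u)=\min\{1,(a-u)^+\}$. Then $a\mapsto\psi_a$ is $C^1$, with derivative $\psi_a'=\mathbf 1_{(a-1,a)}$, and $\|\psi_a\|^2=a-2/3$. For $b>a$ and $h=\min\{1,b-a\}$, integration gives

$$
\langle\psi_a',\psi_b\rangle=\frac12+h-\frac{h^2}2\ge\frac{1+h}2,\qquad\langle\psi_a,\psi_b\rangle\le\|\psi_a\|^2+\frac h2.
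$$

Therefore $\eta(a)=\psi_a/\|\psi_a\|$ satisfies

$$
\langle\eta'(a),\eta(b)-\eta(a)\rangle=\frac1{\|\psi_a\|\|\psi_b\|}\Big(\langle\psi_a',\psi_b\rangle-\frac{\langle\psi_a,\psi_b\rangle}{2\|\psi_a\|^2}\Big)\ge\frac h{4\sqrt{ab}}.
$$

In the real plane $\mathbb C$, the spiral $\zeta(a)=e^{ia}/\sqrt a$ satisfies

$$
\langle\zeta'(a),\zeta(b)-\zeta(a)\rangle=\frac{\sin(b-a)}{\sqrt{ab}}+\frac1{2a}\Big(\frac1a-\frac{\cos(b-a)}{\sqrt{ab}}\Big)\ge-\frac h{\sqrt{ab}}.
$$

Put $\chi=(\eta/3,\zeta/9)\in L^2(0,\infty)\oplus\mathbb C$. Then $\|\chi\|<1/2$, and

$$
\langle\chi'(a),\chi(b)-\chi(a)\rangle\ge\Big(\frac1{36}-\frac1{81}\Big)\frac h{\sqrt{ab}}.\tag{3.7}
$$

For $w=(0,1)$ we have $\langle\chi(j\pi),w\rangle=(-1)^j/(9\sqrt{j\pi})$. The values at $j\pi$ and $(j+1)\pi$ differ by more than $1/(10\sqrt j)$.

*Step 2: nested projections.* On $[\pi,(N+1)\pi]$, the right side of (3.7) is at least a positive multiple of $b-a$. Also, $\chi$ is Lipschitz and $\chi'$ is uniformly continuous there. Take a partition $a_0<\dots<a_l$ of this interval that contains the multiples of $\pi$. If it is fine enough, the points $q_i=\chi(a_i)$ satisfy

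$$
\langle q_i-q_{i-1},q_k-q_i\rangle\ge0\qquad(1\le i\le k\le l).
$$

Thus $q_i=P_{K_i}q_{i-1}$ for the decreasing sets $K_i=\operatorname{conv}\{q_i,\dots,q_l\}$. From now on we work in the span of $w$ and the $q_i$.

*Step 3: a single mapping.* Fix $\delta>0$. We choose weights $\epsilon_i>0$ with sum less than 1, and times $0=k_0<k_1<\cdots$, so that the following holds for each $j$. For the nonexpansive mapping

$$
U_j=I-\sum_{i=1}^j\epsilon_i(I-P_{K_i}),
$$

both the orbit of $q_0$ and its Cesàro mean are at distance less than $\delta$ from $q_i$ at time $k_i$, for every $i\le j$.

This is trivial for $j=0$. If it holds for $j$, these finitely many strict inequalities persist for $U_{j+1}$ when $\epsilon_{j+1}$ is small enough. On the segment $[q_j,q_{j+1}]$, the projections $P_{K_i}$ with $i\le j$ act as the identity, and $P_{K_{j+1}}$ is constantly $q_{j+1}$. Hence $U_{j+1}^nq_j\to q_{j+1}$, and

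$$
\limsup_n\|U_{j+1}^nq_0-q_{j+1}\|\le\|U_{j+1}^{k_j}q_0-q_j\|<\delta.
$$

Any sufficiently large $k_{j+1}$ completes the induction.

Now $U_l=I-\nabla g$ for $g=\frac12\sum_i\epsilon_i\operatorname{dist}(\cdot,K_i)^2$, and $q_l$ minimizes $g$. Taking $x_0=q_0$ and $\delta$ small proves (i).

For (ii), choose $N_i$ with $4^{-i}\log N_i\to\infty$. Take the example of (i) for $N_i$, translate its minimizer to the origin, and rescale it by $2^{-i}$. Form the Hilbert direct sum of these examples over $i\ge1$. Then $V_2(\langle y_n,w\rangle)$ is unbounded over unit vectors $w$. It is a supremum of continuous seminorms in $w$, so the uniform boundedness principle makes it infinite on a residual set. The residual sets for the iterates and for the means intersect. $\square$

**Example 3.7.** The separation in Theorem 3.3 cannot be replaced by $s_{j+1}\ge h(t_j)$ for any function $h(t)\ge t$ with $h(t)=t^{1+o(1)}$.

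Let $W$ be the rotation of $\mathbb C$ by the angle $2\pi/q$, and take $\gamma_n=1/2$ and $x_0=1$. Then $x_{kq}=(-1)^k\cos^{kq}(\pi/q)$. For large $q$, this has modulus at least $1/2$ whenever $kq\le q^{3/2}$. Put $s_1=q$ and $t_j=s_j+q$, and let $s_{j+1}$ be the least multiple of $q$ that is at least $h(t_j)$. For fixed $N$ we have $t_N=q^{1+o(1)}$ as $q\to\infty$. So, for large $q$, the real part of $x_n$ makes $N$ jumps of size 1 along this system.

We close the section with a uniform version of the Bruck–Reich theorem. Step 2 of the proof is a quantitative form of their argument [9, 26].

**Theorem 3.8.** *Let $X$ be a uniformly convex and uniformly smooth real Banach space, and let $0<\varepsilon<1$. There is a finite number $N(X,\varepsilon)$ with the following property. Let $W$ be a nonexpansive self-mapping of a closed convex set $C\subset X$ of diameter at most 1. Let $x_0\in C$ and $a_n=\frac1{n+1}\sum_{i=0}^nW^ix_0$. Then*

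$$
J_\varepsilon(w(a_n))\le N(X,\varepsilon)\qquad\text{for all }w\in X^*\text{ with }\|w\|\le1.
$$

**Proof.** Put $x_n=W^nx_0$ and $\delta=\varepsilon/16$. For $v\ne0$, let $\varphi_v$ be the unit functional with $\varphi_v(v)=\|v\|$. By uniform smoothness, there is $\tau\in(0,1)$ such that

$$
0\le\|v+h\|-\|v\|-\varphi_v(h)\le\tfrac\delta2\|h\|\qquad(\|v\|\ge\varepsilon,\ \|h\|\le\tau).\tag{3.8}
$$

Choose $\eta>0$ with $\omega(3\eta)+2\eta<\tau\delta/2$, where $\omega$ comes from Lemma 2.6. Call $y\in C$ *$K$-stable* if $\|W^sy-y\|\le\eta$ for $0\le s\le K$. All constants below depend only on $X$ and $\varepsilon$.

*Step 1. There is $\Lambda\ge1$ such that, for every $K$, each point of $\operatorname{conv}\{a_n:n+1\ge\Lambda(K+1)\}$ is $K$-stable.*

Let $s\le K$, $n+1\ge\Lambda(K+1)$ and $U=W^s$. Draw $v_1,\dots,v_q$ independently and uniformly from the list $x_0,\dots,x_n$. Cancellation of common terms gives

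$$
\mathbb E\big(\|v_1-v_2\|-\|Uv_1-Uv_2\|\big)\le\frac{2s}{n+1}\le\frac2\Lambda,\qquad\|\mathbb EUv_1-a_n\|\le\frac1\Lambda.
$$

Apply Lemma 2.7 to the $v_i$ and to the $Uv_i$, and apply Lemma 2.6 to $q^{-1}\sum v_i$. Bounding the maximum by a sum and using the concavity of $\omega$, we get

$$
\|Ua_n-a_n\|\le2\nu_q+\omega(2q^2/\Lambda)+1/\Lambda=:\eta'.
$$

By Lemma 2.6, a convex combination $y$ of such means satisfies $\|Uy-y\|\le\eta'+\omega(2\eta')$. Choosing first $q$ and then $\Lambda$ large makes this at most $\eta$.

*Step 2. Let $y,y'$ be $K$-stable, with $\|y-y'\|\ge\varepsilon$, and put $\varphi=\varphi_{y-y'}$. Then $\varphi(a_0),\dots,\varphi(a_K)$ makes at most $N_1=\lfloor1/(\eta\delta)\rfloor$ jumps of size $\varepsilon/4$.*

Put $d_n=\|x_n-y\|$ and $h_n=\|\tau x_n+(1-\tau)y-y'\|$. For $n\le n'\le K$, stability and Lemma 2.6, applied to $W^{n'-n}$, give

$$
d_{n'}\le d_n+\eta,\qquad h_{n'}\le h_n+2\eta+\omega(d_n-d_{n'}+\eta).
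$$

If $\varphi(x_{n'}-x_n)\ge\delta$, then (3.8) gives $h_{n'}-h_n\ge\tau\delta/2$. The choice of $\eta$ then forces $d_n-d_{n'}>2\eta$. Between two such upward jumps, $d_n$ increases by at most $\eta$. Since $0\le d_n\le1$, there are at most $1/\eta$ upward $\delta$-jumps. Exchanging $y$ and $y'$ gives the same bound for downward jumps.

Define a step sequence $c_n$ by starting at $\varphi(x_0)$ and resetting it to $\varphi(x_n)$ whenever the two differ by at least $\delta$. On $[0,K]$, it stays within $\delta$ of $\varphi(x_n)$ and has total variation at most $2/\eta$. Its Cesàro means stay within $\delta$ of $\varphi(a_n)$, and by Lemma 2.3 they also have total variation at most $2/\eta$. Each jump of size $4\delta$ of $\varphi(a_n)$ uses at least $2\delta$ of this variation, which proves the claim.

*Step 3. Counting the jumps.*

Suppose that a system of length $N$ and a choice of signs give $w(u_j)\ge\varepsilon$ for all $j$, where $u_j=\pm(a_{t_j}-a_{s_j})$. Since $\|u_j\|\le1-(s_j+1)/(t_j+1)$, we have $s_j+1\le(1-\varepsilon)(t_j+1)$. Choose an integer $N_2$ with $(1-\varepsilon)^{N_2}\le1/\Lambda$. Then

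$$
\Lambda(t_{j-N_2-1}+1)\le s_j+1\qquad(j>N_2+1).\tag{3.9}
$$

Put $N_3=N_1+N_2+1$. We select indices $N=j_1>j_2>\cdots$ and write $U_k=u_{j_1}+\dots+u_{j_k}$. Note that $\|U_k\|\ge k\varepsilon$.

Suppose that $j_k>N_3$, and put $K=t_{j_k-N_2-1}$. We can write $U_k/k=y-y'$, with $y$ and $y'$ in $\operatorname{conv}\{a_n:n\ge s_{j_k}\}$. By (3.9) and Step 1, both points are $K$-stable. By Step 2, one of the $N_1+1$ indices $j\in[j_k-N_3,\ j_k-N_2-1]$ satisfies $|\varphi_{U_k}(u_j)|<\varepsilon/4$. Take it as $j_{k+1}$.

For $k\ge k_0:=\lceil1/\tau\rceil$, (3.8) with $v=U_k/k$ and $h=u_{j_{k+1}}/k$ gives $\|U_{k+1}\|\le\|U_k\|+\varepsilon/2$. Hence

$$
k\varepsilon\le\|U_k\|\le k_0+k\varepsilon/2
$$

at every stage, so $k\le2k_0/\varepsilon$. The selection stops only when $j_k\le N_3$, and each stage lowers the index by at most $N_3$. Therefore $N\le2k_0N_3/\varepsilon$. $\square$

## 4. Applications

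We return to Hilbert space. The first application quantifies Bregman's theorem [8]. The sets need not have a common point.

**Corollary 4.1.** *Let $C_1,\dots,C_m$ be nonempty closed convex sets, and suppose that $W=P_{C_m}\cdots P_{C_1}$ has a fixed point at distance $R$ from $x_0$. Then, for every unit vector $w$,*

$$
J_\varepsilon(\langle W^nx_0,w\rangle)\le76\,mR^2/\varepsilon^2.
$$

**Proof.** Apply Theorem 3.4 with $L=1$, and Lemma 2.2(i). $\square$

Next we consider Korpelevich's method [21], which needs no inverse-strong monotonicity.

**Theorem 4.2.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, and let $0<\lambda<1/L$. Suppose that $x^*\in C$ satisfies $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. For $x_0\in C$, put $R=\|x_0-x^*\|$ and*

$$
v_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Av_n),\qquad y_k=\frac1{k+1}\sum_{i=0}^kv_i.
$$

*Then $\{y_k\}$ satisfies the jump inequality with $M^2=108R^2/\sigma$, where $\sigma=\sqrt{1-\lambda^2L^2}$.*

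**Proof.** The two projection inequalities and the Lipschitz bound give the standard estimate

$$
\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\lambda\langle Av_n,y-v_n\rangle-\sigma^2\|x_n-v_n\|^2\qquad(y\in C).\tag{4.1}
$$

Taking $y=x^*$ yields $\|x_n-x^*\|\le R$ and $\sum_n\|x_n-v_n\|^2\le R^2/\sigma^2$. Also, $\|v_n-x^*\|\le(1+\lambda L)R\le2R$, so $D=4R$ is admissible.

By monotonicity, and by (4.1) summed with $y=v_n$,

$$
2\lambda\langle Av_n,y_k-v_n\rangle\le\frac{2\lambda}{k+1}\sum_{i=0}^k\langle Av_i,v_i-v_n\rangle\le\frac{\|x_0-v_n\|^2}{k+1}\le\frac{9R^2}{k+1}.
$$

So (3.2) holds with $z_n=x_n$ and $E=9R^2$.

Let $\bar z_k$ be the Cesàro mean of the $x_n$. Then $h_k=y_k-\bar z_k$ is the Cesàro mean of the $v_n-x_n$, and

$$
\sum_k\|h_{k+1}-h_k\|\le2\sum_n\frac{\|v_n-x_n\|}{n+1}\le\frac{3R}\sigma.
$$

Theorem 3.1 applies with $\ell=3R/\sigma$, and $48R^2+36R^2+24R^2/\sigma\le108R^2/\sigma$. $\square$

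Finally, we treat FISTA [5] with its original parameters. Convergence of the iterates of Nesterov's method and of FISTA in this regime was established in 2025 by Jang and Ryu [17] and by Boţ, Fadili and Nguyen [7]. Their arguments subtract the energies associated with two minimizers. Theorem 3.1 makes this quantitative.

**Theorem 4.3.** *Let $\Psi=\phi+h$, where $\phi:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, convex and lower semicontinuous. Let $x^*$ minimize $\Psi$, let $x_0=z_0\in\operatorname{dom}h$, and put $R=\|x_0-x^*\|$. Define $\tau_0=0$ and $\tau_k\ge1$ by $\tau_k^2-\tau_k=\tau_{k-1}^2$, and set*

$$
\begin{cases}v_k=(1-1/\tau_k)x_{k-1}+z_{k-1}/\tau_k,\\ x_k=\operatorname{prox}_{h/L}\big(v_k-\nabla\phi(v_k)/L\big),\\ z_k=x_{k-1}+\tau_k(x_k-x_{k-1}).\end{cases}
$$

*Then $\{x_k\}$ satisfies the jump inequality with $M=4R$.*

**Proof.** We may assume that $\Psi(x^*)=0$. By [5, Lemma 2.3], every $v\in H$ satisfies

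$$
\Psi(x_k)+\tfrac L2\|x_k-v\|^2\le\Psi(v)+\tfrac L2\|v_k-v\|^2.
$$

Take $v=(1-1/\tau_k)x_{k-1}+y/\tau_k$ with $y\in\operatorname{dom}h$, use convexity, and multiply by $2\tau_k^2/L$. With $b_k=2\tau_k^2\Psi(x_k)/L$, this gives

$$
\|z_k-y\|^2+b_k\le\|z_{k-1}-y\|^2+b_{k-1}+\tfrac2L\tau_k\Psi(y).\tag{4.2}
$$

For $y=x^*$ we obtain $\|z_k-x^*\|^2+b_k\le R^2$. The sequence $\{x_k\}$ is a running mean of $\{z_k\}$, so $D=2R$ is admissible. Since $\sum_{n=1}^k\tau_n=\tau_k^2$, (4.2) with $y=x_k$ gives

$$
\sum_{n<k}e_n(x_k)\le\tfrac2L\tau_k^2\Psi(x_k)=b_k\le R^2.
$$

Theorem 3.1 now yields $M^2=12R^2+4R^2$. $\square$
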